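\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}

\title{Computational Complexity of the Exchange-stable Seat Arrangement Problem on Biclique-free Graphs and Graphs without Extreme Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the {\em Seat Arrangement Problem}, agents with additive preferences are placed on the vertices of a seat graph.
Deciding whether an exchange-stable arrangement exists is known to be NP-complete for a few shapes, such as paths, cycles and grids.
We give reductions that work on a {\em prescribed} seat graph $G$.
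Let $\tau(G)$ be the number of seats outside a largest class of twins; exhaustive search takes $n^{\tau(G)+O(1)}$ steps.
We show that every 3SAT instance of size $\tau(G)^{\Omega(1)}$ can be encoded on $G$ by the preferences alone, written in binary.
This holds whenever every seat has at least nine neighbors and nine non-neighbors, and also whenever $G$ or its complement has two isolated seats or is $K_{t,t}$-free for a fixed $t$.
Hence the problem is NP-complete on every polynomial-time constructible family of such graphs on which $\tau$ grows polynomially.
This includes every constructible family of regular graphs that are neither complete nor edgeless.
\end{abstract}

\section{Introduction}
The {\em Seat Arrangement Problem} of Bodlaender et al.~\cite{bod} asks how to place $n$ agents on the $n$ vertices, or {\em seats}, of an undirected {\em seat graph} $G$.
Every agent assigns a number to every other agent, and his utility is the sum of the numbers he assigns to his neighbors.
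An arrangement is {\em exchange-stable} if no two agents would both gain by trading seats.
Such an arrangement need not exist, and ESA denotes the problem of deciding whether it does.

In applications the seat graph is dictated by the room, so one would like to know which seat graphs make ESA hard.
This question has been studied one shape at a time.
ESA is trivial on complete graphs.
It is NP-complete on perfect matchings \cite{bod,cm}, on paths and cycles, and on a clique or stars together with isolated seats \cite{ccr}.
Kawase and Miyazaki \cite{km} added the grids with $\ell$ rows, using separate arguments for $\ell=2$, $\ell=3$ and $\ell\geq 4$.
These proofs rely on the geometry of their graphs.
They say nothing about a hypercube, an irregular floor plan, or a random graph.

{\bf Our contributions.}
We prove hardness on a seat graph that is handed to the reduction and cannot be altered.
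Two seats are {\em twins} if they have the same neighbors apart from each other.
Let $\tau(G)$ be the number of seats outside a largest class of twins.
For an integer $t\geq 2$, let $\mathcal G_t$ consist of the graphs $G$ that satisfy at least one of the following conditions.
\begin{itemize}
\item[(a)] Every seat has at least nine neighbors and at least nine non-neighbors.
\item[(b)] $G$ or its complement $\overline G$ has at least two isolated seats.
\item[(c)] $G$ or $\overline G$ is $K_{t,t}$-free, that is, has no $K_{t,t}$ as a subgraph.
\end{itemize}
Our main result (Theorem~\ref{thm:main}) takes a 3CNF formula $\varphi$ and {\em any} $G\in\mathcal G_t$ for which $\tau(G)$ exceeds a fixed polynomial in $|\varphi|$.
It computes preferences that admit an exchange-stable arrangement on $G$ if and only if $\varphi$ is satisfiable.

The condition on $\tau$ cannot be dropped.
ESA is polynomially solvable when $\tau$ is bounded, and it is not NP-hard when $\tau=n^{o(1)}$ unless the Exponential Time Hypothesis (ETH) \cite{ipz} fails.
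Within $\mathcal G_t$, therefore, the only way for a single seat graph to avoid encoding large formulas is that almost all of its seats are interchangeable.
The class $\mathcal G_9$ contains all regular graphs, all planar graphs, and almost all graphs.
It also contains every graph after two isolated seats are added.
In particular, the result covers grids with any number of rows by a single argument.

The result has two limitations.
Several of the reductions use exponentially large utilities, so we do not claim strong NP-hardness.
Also, graphs outside $\mathcal G_t$, such as a dense graph with one universal seat added, are not covered.
For these we prove only that some preferences admit no exchange-stable arrangement, unless the graph is complete or edgeless (Proposition~\ref{prop:unstable}).

Two earlier ideas are our starting point.
Kawase and Miyazaki \cite{km} use an agent who envies almost everyone, so that any dissatisfied agent forms a blocking pair with him.
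They keep him envious by surrounding him with guards, which requires small degrees.
Berriaud et al.~\cite{bcw} obtain unstable instances on cycles from one agent who chases another.
We use such a chase to keep an agent envious without any guards.
In the dense case, a counting argument then fixes the neighborhood of the chaser.
A structural argument shows that the neighborhood of a maximum-degree seat, in $G$ or in $\overline G$, has room for a hard instance unless one of the two graphs is sparse.

{\bf Related work.}
Bodlaender et al.~\cite{bod} classify several seating problems by the largest order of a component of the seat graph.
Ceylan et al.~\cite{ccr} study their parameterized complexity on paths, cycles, cliques, stars and matchings.
These two papers and \cite{km} are the closest to ours.
Berriaud et al.~\cite{bcw} solve ESA in polynomial time on paths and cycles when the number of agent classes is bounded.
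Aziz et al.~\cite{aziz} allow only adjacent agents to swap, and Rodr\'iguez \cite{rod} considers utilities determined by the best or the worst neighbor.
Glitzner \cite{gli} lets a planner design the seat graph, under a different notion of stability.

\section{Preliminaries}

Each agent $q$ has an integer-valued {\it preference} $p_q$ on the agents, written in binary; its value at $q$ is ignored.
An {\it arrangement} is a bijection from the agents to the $n$ seats.
We write $[q,r]=1$ if the agents (or seats) $q$ and $r$ are adjacent and $[q,r]=0$ otherwise.
The degree $\deg(q)$ of an agent is that of his seat.
A seat does not count as its own non-neighbor.
When $q$ swaps with $r$, his utility changes by the {\it gain}
\[
\sum_{j\notin\{q,r\}}p_q(j)\,\bigl([r,j]-[q,j]\bigr).
\]
If this is positive, then $q$ {\it envies} $r$.
Two agents who envy each other form a {\it blocking pair}, and an arrangement without one is {\it exchange-stable}, or simply {\it stable}.

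The formula for the gain has three consequences.
First, $p_q(r)$ plays no role in the swap of $q$ and $r$.
Second, two agents with the same preference never block.
Third, replacing $G$ by $\overline G$ and negating all preferences leaves every gain unchanged.

Inside a preference, the name of an agent or a set of agents stands for its indicator function, and $\one$ is the all-ones function.
The gain for $\one$ is $\deg(r)-\deg(q)$.
We write $f_1\gg f_2\gg f_3$ for $\Lambda^2f_1+\Lambda f_2+f_3$, where $\Lambda>\sum_j|f_i(j)|$ for every $i$, and similarly for two {\it levels}.
The sign of a gain is then decided by the first level whose gain is nonzero.

Being twins is an equivalence relation, each class is a clique or an independent set, and $\tau(G)=\tau(\overline G)$.

\begin{proposition}\label{prop:alg}
ESA is in NP and can be solved with $n^{\tau(G)+O(1)}$ arithmetic operations.
\end{proposition}

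\begin{proof}
Stability is checked by computing all gains.
Permuting agents within a twin class changes no value $[q,r]$, so it suffices to try all ways of filling the other $\tau(G)$ seats.
\end{proof}

The next proposition shows the chase between two agents $A$ and $B$ in its simplest form.

\begin{proposition}\label{prop:unstable}
If $G$ is neither complete nor edgeless, then some preference profile has no stable arrangement on $G$.
\end{proposition}

\begin{proof}
Passing to $\overline G$ if necessary, assume that no seat is isolated.
Let $p_A=-B\gg\one$ and $p_B=A\gg-\one$, and give all other agents the preference $-A\gg B\gg\one$.
Suppose that an arrangement is stable.
Then $B$ is adjacent to $A$, as otherwise he blocks with a neighbor of $A$.
Any non-neighbor of $B$ would block with $A$, so $B$ has degree $n-1$.
So does $A$, as otherwise $A$ and $B$ block.
But now $B$ blocks with any agent of smaller degree.
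\end{proof}

We reduce from 3SAT in three guises.

\begin{proposition}\label{prop:source}
From a 3CNF formula $\varphi$ one can compute in polynomial time a positive integer $m\leq|\varphi|^{O(1)}$ and the following objects.
\begin{itemize}
\item[(i)] A graph $H$ with $\nu\leq m$ vertices and at most $m$ edges, and $\kappa\leq\nu$, such that $H$ has an independent set of size $\kappa$ if and only if $\varphi$ is satisfiable.
\item[(ii)] A formula $\psi$, equisatisfiable with $\varphi$, with at most $m$ clauses. Each clause has at most three literals, on distinct variables, and two clauses share at most one variable.
\item[(iii)] Positive integers $w_1,\ldots,w_{2m}$ and $T$. If $\varphi$ is satisfiable, then some $m$ of the $w_i$ sum to $T$. Conversely, $\varphi$ is satisfiable if $\sum_iw_i\xi_i=T$ for some $\xi\in X^{2m}$, where $X$ is one of $\{-1,0,1\}$, $\{0,1,2\}$ and $\{0,\frac12,1\}$.
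\end{itemize}
\end{proposition}

\begin{proof}
Part (i) is standard \cite{gj}.
For (ii), repeat every clause three times, give each occurrence of a variable its own copy, and link the copies by a cycle of implications.

For (iii) we use the familiar local-consistency equations, assuming that $\varphi$ has at least three variables.
Take an unknown $\xi_{S,\sigma}$ for each set $S$ of three variables and each assignment $\sigma$ of $S$ that satisfies all clauses within $S$.
Give every unknown $\xi$ a partner $\bar\xi$, and impose
\[
\xi+\bar\xi=1,\qquad \sum_\sigma\xi_{S,\sigma}=1,\qquad
\sum_{\sigma|_Q=\rho}\xi_{S,\sigma}+\sum_{\sigma'|_Q\neq\rho}\xi_{S',\sigma'}=1 .
\]
The last equation is imposed whenever $Q=S\cap S'$ has size two and $\rho$ is an assignment of $Q$.
Add further pairs of partners until their number $m$ is large enough for (i) and (ii).
Number the equations.
Let $w_i$ be the sum of $100^j$ over the equations $j$ that contain the $i$th unknown, and let $T=\sum_j100^j$.
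A satisfying assignment gives a $0/1$ solution with exactly $m$ ones.

Conversely, let $\sum_iw_i\xi_i=T$ with $\xi\in X^{2m}$.
Each equation has at most $16$ unknowns, so twice its error is an integer of absolute value at most $66$.
Hence all errors vanish, and the partner equations force $\xi_i\in\{0,\frac12,1\}$.
Thus each $S$ carries a multiset of two assignments, and these multisets agree on common pairs of variables, hence also on single variables.
Call a variable {\it fixed} if it receives the same value twice, and give it that value.
If some variable $v_0$ is not fixed, give every non-fixed variable the value that it takes together with $v_0=1$.
For two non-fixed variables $u$ and $v$, a triple containing $v_0,u,v$ shows that their chosen values occur together.
The two assignments of any $S$ are complementary on its non-fixed variables, so our assignment agrees with one of them.
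It therefore satisfies $\varphi$.
\end{proof}

Fix $\varphi$ and these objects from now on.
We say that $G$ {\it encodes} $\varphi$ if we can compute in polynomial time a profile that has a stable arrangement on $G$ exactly when $\varphi$ is satisfiable.
If $\overline G$ encodes $\varphi$, then so does $G$.
In each construction we describe the {\it intended arrangement} for a satisfiable $\varphi$; the preferences never depend on the satisfying assignment.
Several constructions use agents $z_1,\ldots,z_{2m}$, called {\it items}, and we put $w=\sum_iw_iz_i$.
To {\it seat the items on $(U,V)$} is to put $m$ items of total weight $T$ on $U$ and the others on $V$.

\begin{lemma}\label{lem:count}
Let $X$ and $Y$ be disjoint sets of seats.
If each seat of $X$ has at most $r$ neighbors in $Y$, and each seat of $Y$ has at most $r$ non-neighbors in $X$, then $\min(|X|,|Y|)\leq 2r$.
\end{lemma}

\begin{proof}
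Counting pairs gives $|X||Y|\leq r|X|+r|Y|$.
\end{proof}

In Sections~\ref{sec:hubs} and~\ref{sec:dense}, an agent other than $A$ and $B$ is {\it averse} if his first level is $-A$, and {\it anchored} if his first two levels are $B\gg-A$.
He is {\it idle} if he is averse or anchored and has no further level.
Suppose that $A$ and all anchored agents are adjacent to $B$, as they will be in every intended arrangement.
An idle agent can then envy $r$ only if he is adjacent to $A$ while $r\neq A$ is not.
Such an $r$ is not $B$, and he loses by the swap if he is averse or anchored.
This gives the following rule, which we use without further mention.
\begin{quote}
An idle agent does not block with $A$, with $B$, with a neighbor of $A$, or with an averse or anchored agent.
Two averse agents can block only if both or neither are adjacent to $A$.
\end{quote}

\section{Two Isolated Seats}

\begin{theorem}\label{thm:iso}
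Suppose that $G$ has at least two isolated seats and a seat $a$ with at least $2m+1$ neighbors and $m+2$ non-neighbors.
Then $G$ encodes $\varphi$.
\end{theorem}

\begin{proof}
In the intended arrangement, $A$ sits on $a$ and two {\it checkers} $c,c'$ sit on isolated seats.
The items are seated on $(U,V)$, where $U$ consists of $m$ neighbors of $a$ and $V$ of $m$ further non-neighbors.
An agent $y$ sits on another neighbor of $a$.
Let $Z$ be the set of agents, other than items and checkers, whose intended seat is isolated or adjacent to $a$.
If there are $k$ isolated seats, then $|Z|\geq(\deg(a)-m)+(k-2-m)\geq k-1$.

Let $f=\deg(a)-m-1$.
Define $p(z_i)=nw_i$, $p(y)=-(nT+f)$, $p(c)=p(c')=0$, and $p=1$ elsewhere.
The preferences are as follows.
\begin{center}
\begin{tabular}{c|l}\hline\hline
$A$ & $(c+c')\gg-\one$\\ \hline
$c$ & $-A\gg-c'\gg p$\\ \hline
$c'$ & $-A\gg-p$\\ \hline
agents in $Z$ & $A\gg-(c+c')\gg-\one$\\ \hline
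all other agents & $A\gg-(c+c')$\\ \hline
\end{tabular}
\end{center}

Suppose that $\varphi$ is satisfiable, and consider the intended arrangement.
Nobody is adjacent to a checker, and $p$ sums to zero over the neighbors of $A$.
So the checkers envy neither $A$ nor each other.
Let $q$ be an agent other than $A,c,c'$.
He does not envy a checker: he would lose $A$, or he is already isolated, or he is indifferent.
He envies $A$ only if $\deg(q)>\deg(A)$, and then $A$ does not envy him.
Finally, take two such agents.
If exactly one is adjacent to $A$, that one loses by the swap.
Otherwise one of them has gain zero, or both lie in $Z$ and have the same preference.
Hence the arrangement is stable.

Conversely, consider any stable arrangement.
If a checker were adjacent to $A$, he would block with an isolated agent who is not a checker.
So neither checker is adjacent to $A$.
Any other agent adjacent to a checker would block with $A$, and so would $c$ if he were adjacent to $c'$.
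Thus both checkers are isolated.

Let $q=A$ if $A$ is not isolated.
Otherwise let $q$ be a non-isolated member of $Z$, which exists because $|Z|\geq k-1$.
In both cases $q$ is not adjacent to $A$ and envies both checkers.
Neither checker envies $q$, so $p$ sums to zero over the neighbors of $q$.
This set is nonempty and contains no checker, so it contains $y$.
Hence $n\sum_iw_i[q,z_i]+f'=nT+f$ for some $0\leq f'<n$.
It follows that $\sum_iw_i[q,z_i]=T$, and $\varphi$ is satisfiable.
\end{proof}

\section{Few Hubs}\label{sec:hubs}

A {\it hub} is a seat of degree greater than $n/(100m)$.
Let $h$ be the number of hubs, let $s$ be the largest degree of a non-hub, and put $R=(2m+1)(h+1)$.

The reductions of this section place $A$ on a seat $a$ and $B$ on a neighbor $b$ of $a$ with $\deg(b)\leq\deg(a)$.
All other agents are averse, and the following preferences occur.
\begin{center}
\begin{tabular}{c|l}\hline\hline
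$A$ & $-B\gg\one$\\ \hline
$B$ & $A\gg-\one$\\ \hline
{\it shy} agents & $-A\gg-\one$\\ \hline
{\it helpers} & $-A\gg\one-\deg(a)B$\\ \hline
\end{tabular}
\end{center}
A helper is {\it useful} in an arrangement if his seat is not a hub.
In the intended arrangements no helper is adjacent to $B$, so no helper envies $A$.
Two helpers never block.

\begin{lemma}\label{lem:degree}
Suppose that $G$ has at most one isolated seat, or that there are at least as many shy agents as isolated seats.
Then every stable arrangement has the following properties.
\begin{itemize}
\item[(1)] $A$ is adjacent to $B$ and envies every non-neighbor of $B$.
\item[(2)] $B$ and all shy agents have degree at most $\deg(A)$.
\item[(3)] If a useful helper is adjacent to $A$, then $\deg(B)\leq s$.
\item[(4)] If a useful helper is not adjacent to $B$, then $\deg(A)\leq s+\deg(a)$.
\end{itemize}
\end{lemma}

\begin{proof}
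Suppose that $A$ and $B$ are not adjacent.
A neighbor of $A$ would block with $B$, so $A$ is isolated.
Then $B$ is isolated too, as otherwise $A$ and $B$ block.
By assumption some shy agent is not isolated, and he blocks with $A$.
So $A$ is adjacent to $B$, and (1) follows from the first level of $p_A$.
An agent violating (2) would block with $A$.
If (3) failed, the helper would block with $B$.
In (4), $A$ envies the helper $q$, so the gain $\deg(A)-\deg(q)-\deg(a)$ of $q$ is not positive.
\end{proof}

\begin{theorem}\label{thm:hubs}
If $\tau(G)\geq1000R^4$, then $G$ encodes $\varphi$.
\end{theorem}

\begin{proof}
We distinguish three cases.
In Case~1, $s\geq R$.
In Case~2, $s<R$ and some hub has at least $R$ non-neighbors.
In Case~3, $s<R$ and every hub has fewer than $R$ non-neighbors.

{\bf Cases 1 and 2.}
In Case~1, let $a$ be a non-hub of degree $s$ and let $g=1$.
In Case~2, let $a$ be a hub with at least $R$ non-neighbors and let $g=h+1$.
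Either way, $a$ has at least $R$ neighbors and $R$ non-neighbors.
By Theorem~\ref{thm:iso}, we may assume that $G$ has at most one isolated seat.

Let $b$ be a neighbor of $a$ of smallest degree, and let $U$ consist of the next $gm$ neighbors in order of degree.
Let $V$ consist of $gm$ non-neighbors of $a$ of smallest degree.
By the choice of $R$, none of these seats is a hub, so their degrees are at most $s\leq\deg(a)$.
In particular $s\geq1$.
Let $F$ be the set of seats that are neither in nor adjacent to $\{b\}\cup U\cup V$.

We use $g$ copies of the items, all shy, and seat each copy on $m$ seats of $U$ and $m$ seats of $V$.
Put $L=2s(2m+1)+1$.
Each copy has $L$ {\it positive checkers} with preference $-A\gg w-TB$ and $L$ {\it negative checkers} with preference $-A\gg-w+TB$, where $w$ refers to that copy.
The checkers sit in $F$, the rest of $F$ is taken by helpers, and all remaining agents are idle.
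The number of agents who are not helpers is at most
\[
(2gm+1)(s+1)+2gL\leq20gms .
\]
This is at most $n/5$ in Case~1 and at most $10R^2$ in Case~2.

Suppose that $\varphi$ is satisfiable, and consider the intended arrangement.
Agent $B$ envies nobody, by the choice of $b$.
An item does not envy $A$.
Among the agents with the same adjacency to $A$ as himself, he can envy only $B$ and other items, and none of these pairs blocks.
A checker has gain zero against $A$.
His second level also has gain zero against every agent in $F$.
Hence the arrangement is stable.

Conversely, consider any stable arrangement.
We claim that $B$ and all items of some copy have degree at most $2s$.
In Case~1 there are more than $n/2$ useful helpers.
If all were adjacent to $B$, then $\deg(A)\geq\deg(B)>n/2$, so one of them would be adjacent to $A$, contradicting Lemma~\ref{lem:degree}(3).
So $\deg(A)\leq2s$ by (4), and the claim follows from (2).
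In Case~2, if $B$ sat on a hub, then so would $A$.
As $n/(100m)>10R^2+h$, a useful helper would be adjacent to $A$, again contradicting (3).
Moreover, one of the $h+1$ copies has no item on a hub.
This proves the claim.

Together, $B$ and the items of this copy have fewer than $L$ neighbors.
So some positive checker and some negative checker of the copy are adjacent to none of them.
Agent $A$ envies both.
Their gains against $A$ are $\pm(\sum_iw_i[A,z_i]-T)$, so $\sum_iw_i[A,z_i]=T$ and $\varphi$ is satisfiable.

{\bf Case 3.}
The hubs and their non-neighbors number at most $hR$.
Among the remaining seats, those adjacent only to hubs are twins.
So at least $\tau(G)-hR$ non-hubs are adjacent to a non-hub.
Since $s<R$, a greedy choice gives an induced matching among the non-hubs with at least $(\tau(G)-hR)/(4R^2)\geq9R^2$ edges.
This is enough for the following construction.

Let one matching edge be $ab$, with $\deg(b)\leq\deg(a)$.
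Put $R+h$ helpers on one end each of further matching edges, and put a shy agent on every isolated seat.
Take $4s+1$ copies of $\psi$.
In each copy, a clause $i$ has a {\it clause agent} $\ell_i$ and one {\it literal agent} for each of its literals.
Let $Z_i$ be the set of these literal agents and $Z_i'$ the set of all other literal agents of the copy.
\begin{center}
\begin{tabular}{c|l}\hline\hline
$\ell_i$ & $-A\gg B+2Z_i-6Z_i'$\\ \hline
literal agent $z$ & $-A\gg\sum\{\ell_j:\text{clause $j$ of the copy contains the negation of $z$}\}$\\ \hline
\end{tabular}
\end{center}
All remaining agents are idle.

Suppose that $\varphi$ is satisfiable, and choose a true literal in each clause under a satisfying assignment of $\psi$.
Put every literal agent on one end of his own matching edge, and put $\ell_i$ opposite the chosen literal of clause $i$.
Agent $B$ does not envy $A$, and the other neighbors of $A$ are idle, so $B$ is in no blocking pair.
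The shy agents have maximum utility.
A clause agent has second-level utility $2$, and he would get at most $1$ by swapping with any non-idle agent other than $B$.
Apart from idle agents, a literal agent $z$ envies only chosen literals of clauses containing the negation of $z$.
So a blocking pair would consist of two chosen literals, each negated in the clause of the other.
The two clauses share at most one variable, so these literals would be complementary.
As both are true, the arrangement is stable.

Conversely, consider any stable arrangement.
We first show $\deg(A)\leq2s$.
This is clear unless $A$ sits on a hub.
In that case one of the at least $R$ useful helpers is adjacent to $A$, so $\deg(B)\leq s<R$.
Then some useful helper is not adjacent to $B$, and Lemma~\ref{lem:degree}(4) applies.

Hence $A$ and $B$ have at most $4s$ neighbors in total, and some copy contains none of them.
In this copy $A$ envies every $\ell_i$, so the second-level utility of $\ell_i$ is at least $1$.
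Thus $\ell_i$ is adjacent to some $z^i\in Z_i$ and to nobody in $Z_i'$.
If $z^i$ and $z^j$ were complementary, a swap would raise the second-level utility of both from $0$ to at least $1$.
So the literals $z^i$ are consistent, and $\psi$ is satisfiable.
\end{proof}

\section{No Extreme Degrees}\label{sec:dense}

Let $b$ be a seat of maximum degree, $D$ its set of neighbors, and $C$ its set of non-neighbors.
Agent $B$ is intended for $b$, and $A$ for a seat $a\in D$.
Put $\mu=2^{10}m$ and $K=10m^2\mu$.

\begin{lemma}\label{lem:anchor}
Suppose that $G$ has minimum degree at least two, that $p_A$ has first level $-B$, and that $p_B$ has first level $A$.
Suppose that $|D|-1-k$ agents are anchored and that all remaining agents, with at most one exception, are averse.
Then in every stable arrangement:
\begin{itemize}
\item[(1)] $A$ is adjacent to $B$ and envies every non-neighbor of $B$;
\item[(2)] all anchored agents are adjacent to $B$;
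\item[(3)] at most $k$ further agents besides $A$ are adjacent to $B$.
\end{itemize}
\end{lemma}

\begin{proof}
If $B$ is not adjacent to $A$, then $A$ has an averse or anchored neighbor, who blocks with $B$.
This gives (1).
An anchored non-neighbor of $B$ would block with $A$, which gives (2).
Finally, (3) holds because $\deg(B)\leq|D|$.
\end{proof}

We first treat the case in which $D$ is far from being a clique or an independent set.
Two checkers will impose opposite inequalities on the items.
They cannot evade these by choosing different neighbors, because the items check them in turn.

\begin{theorem}\label{thm:split}
Suppose that $G$ has minimum degree at least two and $|C|\geq9$.
If some seat of $D$ has at least $\mu$ neighbors and $\mu$ non-neighbors in $D$, then $G$ encodes $\varphi$.
\end{theorem}

\begin{proof}
We first find $a\in D$, distinct $u,u'\in C$, and disjoint $m$-sets $U,V\subseteq D\setminus\{a\}$ such that
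\begin{itemize}
\item $[u,v]=[u',v]$ for all $v\in U\cup V\cup\{a\}$;
\item $[u,v]-[a,v]$ equals a constant $\gamma_U$ on $U$ and a different constant $\gamma_V$ on $V$.
\end{itemize}
Let $a_0$ be the seat in the hypothesis, and fix nine seats of $C$.
By the pigeonhole principle, $D$ contains a set $U_0$ of $2m$ neighbors of $a_0$ and a set $V_0$ of $2m$ non-neighbors, on each of which all nine seats have constant adjacency.
Call one of the nine {\it bad} if it is adjacent to $U_0$ and not to $V_0$.
The others fall into six types according to their adjacency to $U_0$, $V_0$ and $a_0$.
If two have the same type, take them as $u,u'$, with $a=a_0$, $U\subseteq U_0$ and $V\subseteq V_0$.

Otherwise at least three are bad.
Counting the pairs between $U_0$ and $V_0$ gives a seat $a\in U_0$ with $m$ neighbors in $V_0$, or a seat $a\in V_0$ with $m$ non-neighbors in $U_0$.
These $m$ seats form $V$ in the first case and $U$ in the second.
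For the other set, take $m$ seats from the part containing $a$ that all have the same adjacency to $a$.
Let $u,u'$ be two bad seats with the same adjacency to $a$.
Then $\gamma_V=-1<\gamma_U$ in the first case, and $\gamma_U=1>\gamma_V$ in the second.

Checkers $c,c'$ sit on $u,u'$, and the items are seated on $(U,V)$.
The remaining agents are idle, anchored in $D$ and averse in $C$.
Put $e=[u,u']$ and $\beta=\gamma_V\sum_iw_i+(\gamma_U-\gamma_V)T$.
\begin{center}
\begin{tabular}{c|l|l}\hline\hline
 & if $[a,u]=1$ & if $[a,u]=0$\\ \hline
$A$ & $-B\gg c-c'$ & $-B\gg c-c'$\\ \hline
$B$ & $A$ & $A\gg c'-c$\\ \hline
$c$ & $-A\gg w+\beta B$ & $-A\gg-c'-eB\gg w+\beta B$\\ \hline
$c'$ & $A\gg-w-\beta B$ & $-A\gg c+eB\gg-w-\beta B$\\ \hline
items & $B\gg-A\gg c'-c$ & $B\gg-A\gg c'-c$\\ \hline
\end{tabular}
\end{center}

Suppose that $\varphi$ is satisfiable, and consider the intended arrangement.
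Here $\sum_iw_i([c,z_i]-[A,z_i])=\beta$, so the checkers have gain zero at every level against $A$ and against each other.
Each of $A$, $B$ and the items is adjacent to both checkers or to neither.
So an item envies neither $A$ nor $B$, and $A$ does not envy $B$.
An item would lose $B$ by swapping with a checker, and two items never block.
Finally, $B$ does not envy a checker: he has maximum utility if $[a,u]=1$, and he would lose $A$ otherwise.
Hence the arrangement is stable.

Conversely, consider any stable arrangement.
Lemma~\ref{lem:anchor} applies with $k=0$.
So all items are adjacent to $B$, neither checker is, and $A$ envies both checkers.
We claim that
\begin{equation}\label{eq:order}
[A,c]\leq[A,c'] .
\end{equation}
If $[a,u]=1$, this holds because otherwise $c$ and $c'$ block.
If $[a,u]=0$, the checkers have no positive second-level gain against $A$, which gives
\[
[A,c]\leq[c,c']-e\leq[A,c'] .
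\]
If $[A,c]<[A,c']$, then $A$ and $B$ block.
So equality holds throughout, and both second-level gains vanish.
In both cases, therefore, the last level decides whether a checker envies $A$.

An item adjacent to $c$ but not to $c'$ would block with $A$, by \eqref{eq:order}.
Hence $[c,z_i]\leq[c',z_i]$ for all $i$.
Since neither checker envies $A$,
\[
\beta\leq\sum_iw_i([c,z_i]-[A,z_i])\leq\sum_iw_i([c',z_i]-[A,z_i])\leq\beta .
\]
Thus the numbers $\xi_i=([c,z_i]-[A,z_i]-\gamma_V)/(\gamma_U-\gamma_V)$ satisfy $\sum_iw_i\xi_i=T$.
They all lie in one of the three sets of Proposition~\ref{prop:source}(iii), so $\varphi$ is satisfiable.
\end{proof}

Call $D$ {\it thick} if all but at most $2\mu$ of its seats have fewer than $\mu$ non-neighbors in $D$.
Call it {\it thin} if all but at most $2\mu$ of its seats have fewer than $\mu$ neighbors in $D$.

\begin{theorem}\label{thm:thick}
If $G$ has minimum degree at least two, $D$ is thick, and $|D|,|C|\geq K$, then $G$ encodes $\varphi$.
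\end{theorem}

\begin{proof}
As $b$ has maximum degree, a seat of $D$ with fewer than $\mu$ non-neighbors in $D$ has fewer than $\mu$ neighbors in $C$.
Greedily choose a clique $Q$ of $2m+1$ such seats, and let $a\in Q$.
At least $K-(2m+1)\mu\geq m^2+4m$ seats of $C$ have no neighbor in $Q$.
A maximal matching among them yields either $m$ disjoint edges or an independent set of size $m^2+2m$.
In both cases we reduce from $(H,\kappa)$, using a set $U\subseteq Q\setminus\{a\}$.
The agents not mentioned below are idle, anchored in $D\setminus U$ and averse in $C$.
Thus Lemma~\ref{lem:anchor} applies with $k=|U|$.

{\bf Case 1. There are $m$ disjoint edges.}
Let $|U|=2(\nu-\kappa)$, $p_A=-B$ and $p_B=A$.
Each vertex $v$ of $H$, of degree $d_v$, has two agents, who are {\it mates}.
Let $Z_v$ be the set of the $2d_v$ agents of the vertices adjacent to $v$.
An agent of $v$ with mate $\bar z$ has the preference
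\[
-A\gg\bar z-Z_v+(1+2d_v)B .
\]

Given an independent set of size $\kappa$, put its pairs of mates on $\kappa$ of the disjoint edges and all other pairs on $U$.
Then each of these agents has gain zero against $A$.
Two agents on $U$ have gain zero against each other, since $Q\cup\{b\}$ is a clique and $Q$ has no neighbor on the chosen edges.
An agent on a chosen edge is adjacent to his mate and to nobody in $Z_v$, so he envies no other such agent.
As $B$ has maximum utility, the arrangement is stable.

Conversely, in a stable arrangement at least $2\kappa$ of these agents are not adjacent to $B$.
Let $z$ be one of them, belonging to $v$.
His gain against $A$ is $1+2d_v$ plus $1+2d_v$ terms, each at least $-1$.
It is not positive, so all these terms equal $-1$.
Thus $A$ is adjacent to all of $Z_v$ and not to the mate of $z$.
Consequently, the at least $\kappa$ vertices owning such an agent are pairwise nonadjacent.

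{\bf Case 2. There is an independent set $I$ of size $m^2+2m$.}
Let $|U|=\nu-\kappa$.
Each vertex $v$ of $H$ has an idle averse agent $z_v$, and $Z$ is the set of these agents.
Each edge $uv$ of $H$ has $|U|+1$ checkers.
\begin{center}
\begin{tabular}{c|l}\hline\hline
$A$ & $-B\gg-Z$\\ \hline
$B$ & $A\gg Z$\\ \hline
checkers of $uv$ & $-A\gg B-z_u-z_v$\\ \hline
\end{tabular}
\end{center}

Given a vertex cover of size $\nu-\kappa$, put its agents on $U$.
Put the rest of $Z$ and all checkers on $I$.
No checker envies $A$ or another checker.
Agent $B$ has gain zero against $A$ and would lose $A$ by swapping with a checker.
So the arrangement is stable.

Conversely, in a stable arrangement some checker of each edge $uv$ is not adjacent to $B$.
He does not envy $A$, so $A$ is adjacent to $z_u$ or $z_v$.
Hence the neighbors of $A$ in $Z$ form a vertex cover.
If $A$ had more neighbors in $Z$ than $B$ has, then $A$ and $B$ would block.
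So this cover has size at most $|U|=\nu-\kappa$.
\end{proof}

These two theorems leave only sparse graphs and their complements.

\begin{lemma}\label{lem:structure}
Suppose that $G$ satisfies condition (a), and that neither Theorem~\ref{thm:split} nor Theorem~\ref{thm:thick} applies to $G$ or to $\overline G$.
Then, in $G$ or in $\overline G$, all but at most $2K$ seats have degree less than $2K$.
\end{lemma}

\begin{proof}
Every seat of $D$ has fewer than $\mu$ neighbors or fewer than $\mu$ non-neighbors in $D$.
By Lemma~\ref{lem:count}, $D$ is thin or thick.
Suppose that it is thick.
If $|D|<K$, then $G$ has maximum degree less than $K$.
Otherwise $|C|<K$, and all but $K+2\mu$ seats have fewer than $K+\mu$ non-neighbors.
Either way we are done.

The same argument applies to $\overline G$, where the role of $D$ is played by the set $D'$ of non-neighbors of a minimum-degree seat of $G$.
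So we may assume that $D$ is thin in $G$ and $D'$ is thin in $\overline G$.
Let $\delta$ and $\Delta$ be the minimum and maximum degree of $G$, so that $|D|=\Delta$ and $|D'|=n-1-\delta$.
It suffices to show that one of these is at most $12\mu$.
Suppose not.

Let $D_0$ consist of the seats of $D$ with fewer than $\mu$ neighbors in $D$, and $D_0'$ of the seats of $D'$ with fewer than $\mu$ non-neighbors in $D'$.
If some seat lies in $D_0\cap D_0'$, then $|D\cap D'|<2\mu$.
Otherwise $D\cap D'\subseteq(D\setminus D_0)\cup(D'\setminus D_0')$.
In both cases $|D\cap D'|\leq4\mu$.

A seat of $D_0$ has degree less than $\mu+n-\Delta$, and a seat of $D_0'$ has degree at least $|D'|-\mu$.
Hence
\[
n-1-\mu\leq\delta+\Delta\leq n-1+\mu .
\]
A seat of $D_0$ is adjacent to more than $\delta-\mu$ of the $n-\Delta\leq\delta+\mu+1$ seats outside $D$.
So it has at most $2\mu$ non-neighbors outside $D$.
A seat of $D_0'$ has at most $\Delta-(|D'|-\mu)\leq2\mu$ neighbors outside $D'$.
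The sets $X=D_0'\setminus D$ and $Y=D_0\setminus D'$ both have more than $6\mu$ seats, which contradicts Lemma~\ref{lem:count} with $r=2\mu$.
\end{proof}

\section{The Main Theorem}

\begin{theorem}\label{thm:main}
For every $t\geq2$ there are a constant $d$ and a polynomial-time algorithm with the following property.
Given a 3CNF formula $\varphi$ and a graph $G\in\mathcal G_t$ with $\tau(G)\geq|\varphi|^d$, it outputs a preference profile that has an exchange-stable arrangement on $G$ if and only if $\varphi$ is satisfiable.
\end{theorem}

\begin{proof}
By the choice of $d$, we may assume that $n\geq\tau(G)$ exceeds any fixed polynomial in $m$.
All the case distinctions and choices of seats above can be made in polynomial time.
We show that either $G$ encodes $\varphi$ directly, or one of $G$ and $\overline G$ has at most polynomially many hubs in $m$.
In the latter case Theorem~\ref{thm:hubs} finishes the proof.

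Under condition (a), either Theorem~\ref{thm:split} or Theorem~\ref{thm:thick} applies to $G$ or $\overline G$, or Lemma~\ref{lem:structure} shows that one of them has at most $2K$ hubs.

Under condition (b), assume that $G$ has two isolated seats.
If Theorem~\ref{thm:iso} does not apply, then every seat has at most $2m$ neighbors or at most $2m$ non-neighbors.
By Lemma~\ref{lem:count}, $G$ or $\overline G$ has at most $4m$ hubs.

Under condition (c), assume that $G$ is $K_{t,t}$-free.
We use the counting argument of K\H{o}v\'ari, S\'os and Tur\'an \cite{kst}.
Suppose that there is a set of $100mt$ hubs, and let $d_v$ be the number of neighbors of the seat $v$ in this set.
Then $\sum_vd_v>tn$, so
\[
n<\sum_v(d_v-t+1)\leq\sum_v\binom{d_v}{t}\leq(t-1)\binom{100mt}{t}.
\]
This is false for our $n$, so there are fewer than $100mt$ hubs.
\end{proof}

\begin{corollary}\label{cor:class}
Let $\mathcal C\subseteq\mathcal G_t$ for a fixed $t$.
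\begin{itemize}
\item[(1)] If a graph $G\in\mathcal C$ with $\tau(G)\geq N$ can be constructed in time polynomial in $N$ for every $N$, then ESA on $\mathcal C$ is NP-complete.
\item[(2)] If $\tau=n^{o(1)}$ on $\mathcal C$, then ESA on $\mathcal C$ is not NP-hard unless ETH fails.
\item[(3)] If $\tau$ is bounded on $\mathcal C$, then ESA on $\mathcal C$ is solvable in polynomial time.
\end{itemize}
\end{corollary}

\begin{proof}
Part (1) is Theorem~\ref{thm:main}, and (3) is Proposition~\ref{prop:alg}.
In (2), a polynomial-time reduction from 3SAT together with Proposition~\ref{prop:alg} would decide $\varphi$ in time $2^{|\varphi|^{o(1)}}$.
\end{proof}

\begin{corollary}
Let $\mathcal C$ be a class of regular graphs, none of them complete or edgeless.
If a member with at least $N$ seats can be constructed in time polynomial in $N$ for every $N$, then ESA on $\mathcal C$ is NP-complete.
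\end{corollary}

\begin{proof}
A regular graph $G$ satisfies (a), or one of $G$ and $\overline G$ has degree at most eight and is $K_{9,9}$-free.
So $\mathcal C\subseteq\mathcal G_9$.
Let $I$ be a largest twin class of $G\in\mathcal C$; by complementation we may assume that it is independent.
A seat of $I$ has degree at most $n-|I|$, and any of its neighbors has degree at least $|I|$.
Hence $\tau(G)\geq n/2$, and Corollary~\ref{cor:class}(1) applies.
\end{proof}

\section{Conclusion}
We have shown that, for the graphs in $\mathcal G_t$, the hardness of ESA is governed by the number of seats outside a largest twin class and not by the shape of the graph.
Two questions remain.
The first is whether Theorem~\ref{thm:main} holds for all graphs, as Proposition~\ref{prop:unstable} leads us to conjecture.
The obstacle is that, in a dense graph, $A$ or $B$ may hide on a seat with very few neighbors or very few non-neighbors.
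The second is whether the theorem holds with polynomially bounded utilities.
Our proofs give this in Theorem~\ref{thm:thick} and in Case~3 of Theorem~\ref{thm:hubs}, but not elsewhere.

\end{document}
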